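# THE STATISTICAL PRICE OF FAITHFUL RULES FOR TABULAR DATA CELL COMPLETION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A faithful rule learner comes with a negation-free Datalog program that makes exactly its predictions. We determine how much accuracy this guarantee costs on large random databases in which linked entities tend to share an attribute (the sparse stochastic block model). For every arity, number of values, density and noise level, belief propagation with a ReLU on each row is optimal among monotone predictors of a given depth, and finitely many rules achieve its accuracy. For two values, binary links and degree tending to infinity, the best faithful model, *of any size and even with recursion*, is exactly as accurate as the best unrestricted predictor that sees *half of the links*. For every arity and number of values, at large degree and with few known cells, non-recursive rules start to beat chance at *twice the Kesten–Stigum threshold*. Finally, suppose that links go missing at an unknown, uniformly distributed rate. At every positive noise level, the advantage of the best non-recursive program then tends to zero with the fraction of known cells, even when a simple vote is almost always correct.

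## 1 INTRODUCTION

A missing cell can often be inferred from other rows. A person's country, for instance, is likely to be the country of their colleagues, or of their colleagues' colleagues. In applications where such inferences must be audited, one would like them to follow from explicit rules.

Faithful rule learning provides this by designing trainable models that are equivalent to Datalog programs (Tena Cucala et al., 2022; 2023; Wang et al., 2024). Our starting point is the recent extension of this approach to cell completion, through the Multi-Chain (MC) and MC-max models (Anonymous, n.d.). This line of work describes which rules each architecture expresses, and uses benchmarks to argue that little accuracy is lost. To our knowledge, it has not been determined how much accuracy *must* be lost, or which faithful architecture loses least.

| Link | | | Val | |
|---|---|---|---|---|
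| *Ana* | *Ben* | | *Ben* | *FR* |
| *Ana* | *Chen* | | *Chen* | *UK* |
| *Ana* | *Dara* | | *Dara* | *UK* |
| | | | *Ana* | **?** |

Figure 1: A rule can propose *FR* for Ana because of Ben. No rule can withdraw the proposal because of Chen and Dara.

We answer both questions in the standard probabilistic model of such data. As Figure 1 shows, rules can use evidence for a candidate, but not evidence against it. Deep or recursive programs might be expected to compensate, since they can track all candidates at once and combine them in arbitrary patterns. Our upper bounds on accuracy account for this: they use only that rules are monotone and, for non-recursive programs, local.

Our contributions are:

1. a faithful model that is exactly optimal at each depth (Section 3);
2. a proof that, at large degree, faithfulness costs half of the links for two-valued attributes, and doubles the signal that non-recursive programs need when known cells are rare (Section 4);
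3. a proof that, when known cells are rare and the density is unknown, non-recursive programs fall to chance (Section 5). For two values, binary links and large degree, so do all monotone predictors if the signal is below the logarithm of the degree.

## 2 BACKGROUND

**Cell Completion and Datalog.** We use two tables. Link has $k+1\ge 2$ columns and lists entities that belong together. Val assigns each entity one of $q\ge2$ values $1,\dots,q$. Following Anonymous (n.d.), an incomplete row $\mathrm{Val}(c,?)$ is stored as a fact $\mathrm{Val}^2(c)$. We fix an entity $c_0$ with an incomplete row and ask whether candidate $1$ should fill it. The other candidates are symmetric.

A *predictor* maps a database to a probability of answering yes, and is invariant under renaming the other entities. It is *monotone* if adding facts never lowers its output. A *program* is a finite set of Datalog rules without negation, which may use inequalities, auxiliary predicates and the constants $1,\dots,q$. It answers yes if it derives a designated output fact for $c_0$. Every program, recursive or not, is monotone. Every MC or MC-max model is equivalent to a non-recursive program (Anonymous, n.d., Theorems 4.4 and 5.2).

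**Random Databases.** Fix a density $d>0$ and $\theta,\eta\in(0,1)$. Besides $c_0$ there are Poisson$(n)$ entities. Each entity $c$ has an independent uniform value $\sigma(c)$. For $c\ne c_0$, this value is shown in Val independently with probability $\eta$. Each set $e$ of $k+1$ entities is a row of Link, stored in all orders, independently with probability

$$p_e=\frac{k!\,d}{n^k}\Big(1-\theta+\theta q^k\,\mathbf 1[\sigma\text{ is constant on }e]\Big).$$

For large $n$, an entity therefore lies in $d$ rows on average. In each row, the other entities copy its value with probability $\theta$ and otherwise have independent uniform values. Deleting each Link row with probability $1/2$ replaces $d$ by $d/2$. The *signal-to-noise ratio* is

$$\lambda=kd\theta^2 ,$$

and $\lambda=1$ is the Kesten–Stigum threshold (Kesten & Stigum, 1966).

**Accuracy.** For $\beta\in\mathbb R$, the *advantage* of a predictor $f$ weighs its recall against its false-positive rate:

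$$\mathrm{adv}_\beta(f)=\mathbb E[f\mid\sigma(c_0)=1]-e^\beta\,\mathbb E[f\mid\sigma(c_0)\ne1].$$

Chance level is $\mathrm{adv}_0=0$. For $q=2$, the accuracy is $(1+\mathrm{adv}_0)/2$.

Let $\mathrm{Opt}^{\rm all}$ be $\limsup_n\sup_f\mathrm{adv}_\beta(f)$ over all predictors, and let $\mathrm{Opt}^{\rm mon}$ be the same quantity over monotone predictors. Let $\mathrm{Opt}^{\rm rule}$ be $\sup_f\limsup_n\mathrm{adv}_\beta(f)$ over non-recursive programs. In all three cases, $f$ may be tuned to $d,\theta,\eta$.

**Trees.** A tree of depth $0$ is empty. A *marked tree* is a pair $(m,T)$ with mark $m\in\{1,\dots,q,?\}$. A tree of depth $t+1$ is a finite multiset of *rows*, each a $k$-tuple of marked trees of depth $t$. We order marked trees by $(m,T)\le(m,T')$ iff $T\le T'$, and rows componentwise. We write $T\le T'$ if the rows of $T$ map injectively to larger or equal rows of $T'$. For probability laws, $\mu\preceq\nu$ means that $\mu(F)\le\nu(F)$ for all bounded monotone $F$, where $\mu(F)$ denotes expectation.

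We define the law $P_s^t$ of the depth-$t$ tree below an entity of value $s$ by recursion. Let $N_s^t$ draw a tree from $P_s^t$ and independently mark it $s$ with probability $\eta$, and $?$ otherwise. Put

$$N^t=\frac1q\sum_sN^t_s,\qquad R_s^t=(1-\theta)(N^t)^{\otimes k}+\theta\,(N_s^t)^{\otimes k},\qquad P_s^{t+1}=\mathrm{Poi}(dR^t_s),$$

where $\mathrm{Poi}$ denotes a Poisson process with the given intensity. The *revealed* laws $\bar P_s^t$ are defined in the same way, except that depth-0 trees always show their value. The *$L$-ball* of a database consists of the Link rows containing an entity at distance less than $L$ from $c_0$, together with the Val rows of their entities.

**Lemma 2.1.** *Let $L\ge1$ and $n\to\infty$. Given $\sigma(c_0)=s$, the $L$-ball, with randomly ordered rows, converges in law to $P_s^L$. Moreover:*

*(a) Each predictor $f$ has a function $F$ from depth-$L$ trees to $[0,1]$, depending on $n$ and the parameters, such that $\mathbb E[f\mid\sigma(c_0)=s]-\bar P_s^L(F)\to0$ for all $s$, uniformly in $f$. If $f$ is monotone, then $F$ is monotone, and $F$ is nondecreasing in $d$.*

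*(b) For a fixed non-recursive program and some $L$ depending only on it, the same holds with $P_s^L$ in place of $\bar P^L_s$.*

Let $M_L$ and $U_L$ be the largest advantages under the laws $P_s^L$ of monotone and of unrestricted functions into $[0,1]$, respectively. Define $\bar M_L$ and $\bar U_L$ likewise for the revealed laws. The lemma gives

$$\mathrm{Opt}^{\rm rule}\le\sup_LM_L,\qquad \mathrm{Opt}^{\rm mon}\le\inf_{L\ge1}\bar M_L,\qquad\sup_LU_L\le\mathrm{Opt}^{\rm all}\le\inf_{L\ge1}\bar U_L.\tag{1}$$

## 3 AN OPTIMAL FAITHFUL MODEL

This section defines the model, explains why it is optimal, and extracts its rules. There is no restriction on $q,k,d,\theta,\eta$.

### 3.1 MODEL DEFINITION

**Definition 3.1.** *Rectified belief propagation (RBP)* assigns a score $S_t$ to each tree of depth $t$, starting from $S_0=0$. A marked tree has the belief

$$X(m,T)=\begin{cases}1&m=1,\\ -1/(q-1)&m\in\{2,\dots,q\},\\ (e^{S_t(T)}-1)/(e^{S_t(T)}+q-1)&m=\,?.\end{cases}\tag{2}$$

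For a row $r$ with beliefs $X_1,\dots,X_k$, put

$$A=\prod_i\big(1+(q-1)X_i\big),\quad B=\prod_i(1-X_i),\quad u=1-\theta+\theta A,\quad v=1-\theta+\theta B.$$

Writing $z_+=\max(z,0)$, the next score is

$$S_{t+1}(T)=\sum_{r\in T}\Big(\log\frac{u(r)}{v(r)}\Big)_+-\;d\theta\;\mathbb E(A-B)_+,\tag{3}$$

where the expectation is over $(N^t)^{\otimes k}$. The RBP model of depth $L$ and threshold $\beta$ answers yes iff $S_L>\beta$.

For $q=2$, omitting both positive parts in Equation 3 gives ordinary belief propagation, whose score is the log-likelihood ratio of the tree. For $k=1$ and $L=1$, RBP checks whether enough neighbours show the value 1, which is a single multichain rule. At greater depths, it nests such counts.

### 3.2 MODEL INTERPRETATION AND RULE EXTRACTION

RBP discards information, so its score is not a sufficient statistic. The next lemma shows that everything it discards points in a direction that rules cannot use.

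**Lemma 3.2.** *The score $S_t$ is monotone. For all $s\ne1$ and $z\in\mathbb R$:*

*(i) $P_1^t(S_t=z)=e^z\,P_s^t(S_t=z)$;*

*(ii) if these probabilities are positive, then $P_1^t(\,\cdot\mid S_t=z)\preceq P_s^t(\,\cdot\mid S_t=z)$.*

Thus, once the score is known, every further monotone pattern is at least as likely for a wrong candidate as for the right one.

**Theorem 3.3.** *For all $L$ and $\beta$, the RBP model attains $M_L$. With the expectation in Equation 3 taken under the revealed laws, it attains $\bar M_L$. There is a finite set of tree-shaped rules with inequalities that agrees with the RBP model whenever the $L$-ball is a tree. Consequently, $\mathrm{Opt}^{\rm rule}=\sup_LM_L$.*

Hence one scalar per entity suffices. On these databases, a higher rank, wider features or additional rule shapes cannot improve a non-recursive faithful model beyond RBP.

## 4 THE PRICE OF FAITHFULNESS AT A KNOWN DENSITY

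### 4.1 HALF OF THE LINKS

We compare faithful models at density $d$ with unrestricted predictors at density $d/2$, keeping $\theta$ and $\eta$ unchanged. Let $Z$ be a standard normal variable with distribution function $\Phi$.

**Theorem 4.1.** *Let $q=2$. Fix $k,\eta,\beta$ and $\lambda>0$, and let $d\to\infty$ with $kd\theta^2=\lambda$.*

*(a) For every $L$, the optima $M_L(d)$ and $U_L(d/2)$ converge to the same limit.*

*(b) If $k=1$, then $\mathrm{Opt}^{\rm rule}(d)$, $\mathrm{Opt}^{\rm mon}(d)$ and $\mathrm{Opt}^{\rm all}(d/2)$ converge to the same limit. For $\beta=0$, this limit is $2\Phi(\sqrt y)-1$, where $y\ge0$ is the unique solution of*

$$y=\frac\lambda2\Big(\eta+(1-\eta)\,\mathbb E\tanh^2(y+\sqrt y\,Z)\Big).\tag{4}$$

Since $\beta$ is arbitrary, the two classes offer the same trade-offs between recall and false positives. Part (b) also shows that recursion, global structure and programs growing with the database bring no improvement.

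### 4.2 TWICE THE KESTEN–STIGUM THRESHOLD

When $\eta$ is small, evidence must travel along long chains. Our unrestricted baseline is the *vote of depth $L$*, which answers yes iff value 1 has more than a $1/q$ share of the known values at distance $L$. Its analysis is classical (Kesten & Stigum, 1966; Evans et al., 2000).

**Proposition 4.2.** *Let $\lambda>1$ and $\beta=0$. As $n\to\infty$, the vote of depth $L$ has advantage at least $1-q^2\big(\lambda^{-L}/\eta+k/(\lambda-1)\big)$. Moreover, $\mathrm{Opt}^{\rm all}\ge\frac{\lambda-1}{4(\lambda-1+k)}$ for every $\eta$.*

For rules, the threshold is 2.

**Theorem 4.3.** *Fix $q,k$ and a positive $\lambda\ne2$, and let $\beta=0$. There are $d_0,c,C>0$ such that the following holds for all $d\ge d_0$ with $kd\theta^2=\lambda$ and all $\eta\in(0,1)$.*

*(a) If $\lambda>2$, then $\mathrm{Opt}^{\rm rule}\ge c$.*

*(b) If $\lambda<2$, then $\mathrm{Opt}^{\rm rule}\le C\eta^{1/4}$.*

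*(c) If $\lambda<2$, $q=2$ and $k=1$, then $\mathrm{Opt}^{\rm mon}\le C\eta^{1/4}$.*

## 5 THE PRICE OF FAITHFULNESS AT AN UNKNOWN DENSITY

The constant subtracted in Equation 3 depends on $d$, whereas the vote does not use $d$. We now show that such tuning is necessary. Let $d^*$ be the density of the complete Link table, and suppose that its rows go missing at a rate drawn uniformly from $[0,1]$. We measure a predictor by

$$\mathrm{Avg}(f)=\frac1{d^*}\int_0^{d^*}\big(\mathrm{adv}_0(f)\text{ at density }x\big)_+\,\mathrm dx .$$

Put $\lambda^*=kd^*\theta^2$. Applying Proposition 4.2 wherever $\lambda\ge\sqrt{\lambda^*}$ shows that, for every $\eta$, a sufficiently deep vote has $\mathrm{Avg}\ge1-O(1/\sqrt{\lambda^*})$ for large $n$. The implied constant depends only on $q$ and $k$.

**Theorem 5.1.** *For all $q,k,d^*$ and $\theta\in(0,1)$, there is a $C$ such that, for every $\eta\in(0,1)$ and every non-recursive program $f$,*

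$$\limsup_n\mathrm{Avg}(f)\le\frac C{\log(1/\eta)} .$$

The bound is independent of the size and depth of the program, so it covers all MC and MC-max models. Its cause is that a slightly denser tree with a wrong value can be made to contain the tree with the right value. In a range of parameters, recursion does not help either.

**Theorem 5.2.** *Let $q=2$, $k=1$ and $\delta\in(0,1)$. If $d^*$ is sufficiently large in terms of $\delta$ and $\lambda^*\le(1-\delta)\log d^*$, then*

$$\lim_{\eta\to0}\ \limsup_n\ \sup_{f\text{ monotone}}\mathrm{Avg}(f)=0 .$$

Here and throughout, logarithms are natural. For $\lambda^*=\frac12\log d^*$, large $d^*$ and small $\eta$, the vote is almost always correct, while every faithful model is close to guessing.

## 6 LIMITATIONS AND FUTURE WORK

Our results concern one generative model, with uniform values and a tendency of linked entities to agree. The factor two is a large-degree statement, and it describes the full accuracy curve only for $q=2$. Our explicit bounds for recursive programs require $q=2$ and $k=1$. Theorem 5.1 is informative only for very small $\eta$. We do not study training, and the rule sets in Theorem 3.3 may be large.

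The bounds do not apply to programs with negation, or to ranking candidates by their scores. The vote needs only one comparison of two counts, which suggests adding such comparisons to the rule language. It also remains open to find the optimal faithful model when linked entities tend to disagree.

### REPRODUCIBILITY STATEMENT

The paper contains no experiments. All proofs are in Appendix B.

## A EXTENDED RELATED WORKS

**Faithful and Monotone Models.** Tena Cucala et al. (2023) showed that monotonic networks with sum aggregation have finite equivalent programs. Wałęga & Cuenca Grau (2026) obtained related results through well-quasi-orders of trees, and we use the same idea for rule extraction. Mikulincer & Reichman (2022) proved that non-negative weights can force a large network size. Our bounds concern accuracy and hold at every size.

**Block Models.** For $q=2$, $k=1$ and $\eta\to0$, unrestricted prediction is possible above $\lambda=1$ and impossible below it (Evans et al., 2000; Mossel et al., 2015; Kanade et al., 2014). Lemma 2.1 adapts the reduction to trees in the latter two works so that it preserves monotonicity. The Gaussian analysis of ordinary belief propagation, and Equation 4 with $\lambda$ in place of $\lambda/2$, are known (Mossel & Xu, 2016; Deshpande et al., 2017).

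**Restricted Reconstruction.** The closest results restrict the predictor in other ways. Recursive majority (Mossel, 1998) and all bounded-memory recursions (Jain et al., 2019) miss the Kesten–Stigum threshold, and Huang & Mossel (2025) study low-degree polynomials. Like Jain et al., we track second and fourth moments together. Moitra et al. (2016) showed that a "monotone" adversary, who adds links within classes and removes links between them, moves the threshold. That order depends on the hidden values and differs from inclusion of databases. The scale $\log d$ also appears in their analysis of recursive majority.

**Techniques.** Lemma 3.2 was motivated by least favourable pairs in robust testing (Huber & Strassen, 1973). Rectified message passing also occurs in non-negative principal component analysis (Montanari & Richard, 2016), where it encodes a constraint on the signal.

## B PROOFS

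The order $\preceq$ is preserved by mixtures, by monotone maps and, changing one coordinate at a time, by products. All spaces of trees are countable.

### Lemma 2.1 (reduction to trees)

*Proof.* **Part (a).** Fix a tree $T$ of depth $L$, together with the values of its entities. Let $I$ be its set of entities at distance less than $L$ from the root, and call the others *boundary* entities. The $L$-ball is isomorphic to $T$ exactly when some entities carry the values, marks and rows of $T$, and no other row meets $I$.

We use the Mecke formula (Last & Penrose, 2017): an expected sum over tuples of distinct points of a Poisson process can be computed by adding the tuple to an independent copy of the process. On our event, we may therefore add the entities of $T$ to an independent family $H$ of Poisson$(n)$ entities, with weight $W=\prod(1-p_e)$. The product runs over the sets $e$ that meet $I$ and are not rows of $T$.

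Each value occurs $(1+o(1))n/q$ times in $H$ with high probability. Hence $W\to e^{-d|I|}$ in probability, and also in $L^1$ because $0\le W\le1$. This gives the usual convergence of the probability of $T$ to its Poisson probability. It also shows that conditioning on $T$ changes the law of $H$ by $o(1)$ in total variation. The sets avoiding $I$ are unconditioned, and the expected number of rows among them with two or more boundary entities is $O(1/n)$.

Given $T$, the database is thus within $o(1)$ in total variation of the following database $\mathcal D_n(T)$:

- Take $T$ and $H$, with fresh Val rows for $H$ and for the boundary.
- Add, independently with probability $p_e$, each set $e$ that avoids $I$ and has at most one boundary entity.

This construction uses only the revealed tree. Put $F(T)=\mathbb Ef(\mathcal D_n(T))$. Restricting to finitely many trees of total probability close to 1 proves the convergence, uniformly in $f$. If $T\le T'$, or if $d$ increases, the construction can be coupled so that facts are only added. This proves both monotonicity claims.

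**Part (b).** Unfold the program into finitely many rule bodies. After a case distinction, we may assume that value positions contain constants and that distinct variables denote distinct entities. Let $L$ bound the number of variables, and use the construction above at depth $L+1$. Let $T^\circ$ be $T$ truncated to depth $L$, which has law $P_s^L$.

Split each body into its connected components under Link. Let $g=1$ if, for some body, the component of $c_0$ has a match in $T^\circ$ and the rest has a match in the database induced on $H$. Let $g=0$ otherwise. Clearly $g\le f(\mathcal D_n(T))$.

Conversely, consider a match in $\mathcal D_n(T)$. The component of $c_0$ lies in $T^\circ$. Any other component that meets $T$ lies within distance $L$ of $T$, where the database is a tree with high probability. Since $0<\eta,\theta<1$, every fixed tree with prescribed marks has arbitrarily many disjoint copies in $H$ with high probability. These components can therefore be moved into $H$.

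So $g=f(\mathcal D_n(T))$ with high probability. We take $F(T^\circ)=\mathbb Eg$, which is monotone in $T^\circ$ and in $d$. ∎

### Lemma 3.2 (what the score leaves out)

*Proof.* Each row contributes a non-negative term to Equation 3. This term is nondecreasing in each belief, and beliefs are nondecreasing in scores. Hence $S_t$ is monotone.

Properties (i) and (ii) are trivial for $t=0$. Assume them for $t$, and omit the superscript $t$.

**Marked trees.** By (i) and Equation 2, for all $x$ and $s\ne1$,

$$N_1(X=x)=\big(1+(q-1)x\big)N(X=x),\qquad N_s(X=x)=(1-x)\,N(X=x).\tag{5}$$

Indeed, for the mark $?$ and score $z$, the two factors are $qe^z/(e^z+q-1)$ and $q/(e^z+q-1)$. For $x=1$ they are $q$ and $0$. For $x=-1/(q-1)$ they are $0$ and $q/(q-1)$.

If both $N_1(\cdot\mid X=x)$ and $N_s(\cdot\mid X=x)$ are defined, then the mark is $?$, and (ii) gives $N_1(\cdot\mid x)\preceq N_s(\cdot\mid x)$. By taking mixtures, $N_1(\cdot\mid x)\preceq N(\cdot\mid x)$ whenever the left side is defined.

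**Rows.** Fix $s\ne1$. The *type* of a row is its vector $(x_1,\dots,x_k)$ of beliefs. Consider a type with $\pi=\prod_iN(X=x_i)>0$. Let $\nu$, $\nu_1$ and $\nu_s$ be the products over $i$ of $N(\cdot\mid x_i)$, $N_1(\cdot\mid x_i)$ and $N_s(\cdot\mid x_i)$, respectively. By Equation 5, the restrictions of $R_1$ and $R_s$ to this type are

$$\pi\big((1-\theta)\nu+\theta A\,\nu_1\big)\qquad\text{and}\qquad\pi\big((1-\theta)\nu+\theta B\,\nu_s\big).\tag{6}$$

Their masses are $\pi u$ and $\pi v$. Any undefined law has coefficient zero. Whenever the laws are defined, $\nu_1\preceq\nu$ and $\nu_1\preceq\nu_s$. Call the type *kept* if $A>B$, and *discarded* otherwise.

**Discarded rows.** Let $\varphi\ge0$ be bounded and monotone. For a discarded type, $A\nu_1(\varphi)\le B\nu_s(\varphi)$. Summing Equation 6 over these types gives

$$R_1(\varphi;\text{discarded})\le R_s(\varphi;\text{discarded}).$$

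Replace every kept row by a new least element $\bot$, meaning "no row". The displayed inequality says that the resulting probability laws are ordered by $\preceq$, since any bounded monotone function can be shifted to vanish at $\bot$. Now take Poisson$(d)$ independent samples and drop the copies of $\bot$. This shows that the process of discarded rows under $P_1^{t+1}$ is $\preceq$ that under $P_s^{t+1}$.

**Kept rows.** For a kept type, put $a=(1-\theta)/u$ and $a'=(1-\theta)/v$, so that $a<a'$. The conditional laws of a row of this type satisfy

$$a\nu+(a'-a)\nu_1+(1-a')\nu_1\ \preceq\ a'\nu+(1-a')\nu_s .$$

The left side belongs to $R_1$ and the right side to $R_s$.

**Trees.** Let $\Xi$ be the multiset of types of the kept rows. Given $\Xi$, the tree consists of independent rows of these types and an independent process of discarded rows. The last two steps therefore give

$$P_1^{t+1}(\cdot\mid\Xi)\preceq P_s^{t+1}(\cdot\mid\Xi).\tag{7}$$

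Under the two laws, $\Xi$ is a Poisson process with intensities $d\pi u$ and $d\pi v$. Its likelihood ratio is

$$\exp\Big(-d\sum_{\rm kept}\pi(u-v)\Big)\prod_{\Xi}\frac uv=e^{S_{t+1}} .$$

This proves (i). It also shows that the conditional law of $\Xi$ given $S_{t+1}=z$ is the same under both laws. Averaging Equation 7 over that conditional law proves (ii). ∎

The proof applies unchanged to the revealed laws. The derivation of (i) at depth $t+1$ used only Equation 5 at depth $t$.

### Theorem 3.3 (optimality and rule extraction)

*Proof.* **Optimality.** Let $F$ be monotone with values in $[0,1]$, and let $s\ne1$. By Lemma 3.2,

$$P_1^L(F)-e^\beta P_s^L(F)\le\sum_zP_s^L(S_L=z)\,(e^z-e^\beta)\,P_s^L(F\mid S_L=z)\le\sum_zP_s^L(S_L=z)\,(e^z-e^\beta)_+ .$$

The monotone function $\mathbf 1[S_L>\beta]$ attains this bound for every $s\neq1$. The revealed case is identical.

**Extraction.** Finite products of well-quasi-orders are well-quasi-orders, and so are finite multisets over a well-quasi-order (Higman, 1952). By induction, the trees of depth $L$ are well-quasi-ordered. Hence the upward-closed set $\{S_L>\beta\}$ has finitely many minimal trees.

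For each minimal tree, write one rule whose body lists its Link, Val and $\mathrm{Val}^2$ facts, with a variable for each entity and inequalities between all variables. A match uses only rows of the $L$-ball. If the ball is a tree, an injective match preserves parents, so it witnesses $\le$ up to the order within rows. Since $S_L$ ignores that order, the rules compute $\mathbf 1[S_L>\beta]$. Their advantage tends to $M_L$ by Lemma 2.1, and Equation 1 gives the last claim. ∎

### Moment estimates

Fix $q,k,\lambda$ and assume $\theta\le1/(2q^k)$. Constants denoted by $C$ or $O(\cdot)$ depend only on $q,k,\lambda$. For a row drawn from $(N^t)^{\otimes k}$, let $\Delta_t=(A-B)_+$. For ordinary belief propagation with $q=2$, all rows are kept and we put $\Delta_t=A-B$. Define

$$\gamma_t=d\theta^2\,\mathbb E\Delta_t^2,\qquad w_t=\mathbb E\Delta_t^4 .$$

Both quantities are $O(1)$, since $|\Delta_t|\le q^k$. The next lemma needs only Equation 5 for the beliefs at depth $t$. In it, $\eta$ is the marking probability at depth $t+1$, and may be zero.

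**Lemma B.1.** *(a) Suppose that $\theta\to0$ and $\theta^2w_t/\gamma_t^2\to0$ along a sequence of instances. Then $(S_{t+1}-\gamma_t/2)/\sqrt{\gamma_t}$ under $P_1^{t+1}$ and $(S_{t+1}+\gamma_t/2)/\sqrt{\gamma_t}$ under $P_s^{t+1}$, $s\ne1$, converge in law to $Z$ with bounded fourth moments.*

*(b) For RBP, the test $S_{t+1}>0$ has $\mathrm{adv}_0\le C\sqrt{\gamma_t}$. Moreover, $\gamma_{t+1}\le C(\gamma_t+\eta)$ and $w_{t+1}\le C(\theta^2w_t+\gamma_t^2+\eta)$.*

*(c) For RBP and every $\delta>0$, there is a $\zeta\in(0,1)$ such that $\theta\le\zeta$, $0<\gamma_t\le\zeta$ and $\theta^2w_t\le\zeta\gamma_t^2$ together imply*

$$|\gamma_{t+1}-\lambda\gamma_t/2|\le\delta\gamma_t+C\eta .$$

*Proof.* Write $S,\gamma,w$ for $S_{t+1},\gamma_t,w_t$.

**Part (a).** On kept rows, $u-v=\theta\Delta_t$ and $u,v=1+O(\theta)$. Hence $\log(u/v)=\theta\Delta_t(1+O(\theta))$. Up to a constant, $S$ is a Poisson sum of these terms, with intensity $d\pi u$ under $P_1$ and $d\pi v$ under $P_s$. Its respective means are

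$$d\sum_{\rm kept}\pi\Big(u\log\frac uv-u+v\Big)=\frac\gamma2(1+O(\theta)),\qquad d\sum_{\rm kept}\pi\Big(v\log\frac uv-u+v\Big)=-\frac\gamma2(1+O(\theta)).$$

Under either law, the variance is $\gamma(1+O(\theta))$ and the fourth cumulant is $O(\theta^2w)$. Therefore

$$\mathbb ES^2\le C\gamma,\qquad\mathbb ES^4\le C(\theta^2w+\gamma^2).\tag{8}$$

By Cauchy–Schwarz, the third absolute moment of the jump intensity is $O(\theta\sqrt{\gamma w})=o(\gamma^{3/2})$. Expanding the logarithm of the characteristic function to second order proves the convergence. Equation 8 bounds the fourth moments.

**Part (b).** The mean of $S$ under $P_1$ is the Kullback–Leibler divergence between the two laws of $\Xi$. Pinsker's inequality gives the first claim. A belief with mark $?$ satisfies $|X|\le C|S|$, and $|A-B|\le C\sum_i|X_i|$. The other two claims follow from Equation 8.

**Part (c).** A row contains a known value with probability at most $k\eta$, independently of its subtrees. Removing the marks thus changes $\gamma_{t+1}$ by at most $C\eta$, so we may assume $\eta=0$.

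If the claim failed, there would be a sequence of counterexamples with $\zeta\to0$. Along it, by (a), the independent scores $S^{(1)},\dots,S^{(k)}$ in a row satisfy $S^{(i)}/\sqrt\gamma\to Z_i$ in law, with bounded fourth moments. Taylor expansion gives

$$X_i=S^{(i)}/q+O\big((S^{(i)})^2\big),\qquad A-B=q\sum_iX_i+O\Big(\sum_iX_i^2\Big).$$

Hence $\Delta_{t+1}/\sqrt\gamma\to(Z_1+\dots+Z_k)_+$ in law. The fourth moments stay bounded because $\Delta_{t+1}\le C\sum_i|S^{(i)}|$. Thus $\mathbb E\Delta_{t+1}^2/\gamma\to k/2$, and so $\gamma_{t+1}/\gamma\to\lambda/2$, a contradiction. ∎

### Theorem 4.1 (half of the links)

*Proof.* **Part (a).** We compare RBP at density $d$ with ordinary belief propagation at density $d/2$. The first attains $M_L(d)$ by Theorem 3.3. The second attains $U_L(d/2)$ by the Neyman–Pearson lemma.

For $q=2$, negating all beliefs exchanges $A$ and $B$. So if the beliefs have a symmetric law, then

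$$d\theta^2\,\mathbb E(A-B)_+^2=\frac d2\,\theta^2\,\mathbb E(A-B)^2 .\tag{9}$$

We claim that at each depth, the beliefs of the two algorithms under $N^t$ converge to the same symmetric law, which is not concentrated at 0. At depth 0, both beliefs equal $1$ and $-1$ with probability $\eta/2$ each, and $0$ otherwise.

Assume the claim at depth $t$. By Equation 9 and boundedness, both values of $\gamma_t$ converge to the same limit $\gamma>0$. By Lemma B.1(a), both scores $S_{t+1}$ converge to $\mathcal N(\gamma/2,\gamma)$ under value 1 and to $\mathcal N(-\gamma/2,\gamma)$ under value 2. A belief with mark $?$ is $\tanh(S_{t+1}/2)$, so the claim holds at depth $t+1$. The same Gaussian limits show that the two tests $S_L>\beta$ have the same limiting advantage.

This induction also applies to the revealed laws, and for these it remains valid if $\eta\to0$ as $d\to\infty$.

**Part (b).** For $k=1$, we have $A-B=2X$. Put $y_t=\lim\gamma_t/4$ and $\psi(y)=\mathbb E\tanh^2(y+\sqrt yZ)$. The induction gives

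$$y_{t+1}=\frac\lambda2\big(\eta+(1-\eta)\psi(y_t)\big),\tag{10}$$

with $y_0=\lambda\eta/2$ for the plain laws and $y_0=\lambda/2$ for the revealed laws.

The function $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$ (Deshpande et al., 2017). For completeness, let $Y=y+\sqrt yZ$. Then $\mathbb E[\operatorname{sign}Y\mid|Y|]=\tanh|Y|$. This identity gives $\psi(y)=\mathbb E\tanh Y$ and, with Gaussian integration by parts,

$$\psi'(y)=\mathbb E(1-\tanh^2Y)(1-\tanh Y)=\mathbb E(1-\tanh^2Y)^2 .$$

The last expression is positive, and it decreases because $|Y|$ is stochastically increasing in $y$.

The map in Equation 10 is therefore increasing, concave, bounded and positive at 0. It has a unique fixed point $y$, and both sequences converge to it. The limiting advantage at depth $L$ is a continuous function of $y_{L-1}$, equal to $2\Phi(\sqrt{y_{L-1}})-1$ when $\beta=0$. By Equation 1 and Theorem 3.3,

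$$M_L\le\mathrm{Opt}^{\rm rule}\le\mathrm{Opt}^{\rm mon}\le\bar M_L,\qquad U_L\le\mathrm{Opt}^{\rm all}\le\bar U_L .$$

Letting $d\to\infty$ and then $L\to\infty$ completes the proof. ∎

### Proposition 4.2 (the vote)

*Proof.* Give an entity at distance $t$ weight $1$ if it shows value 1, weight $-1/(q-1)$ if it shows another value, and weight $0$ otherwise. Let $Y_t$ be the total weight divided by $\eta(kd\theta)^t$. The vote tests whether $Y_L>0$.

By induction, $Y_t$ has mean $1$ under $P_1^t$ and mean $-1/(q-1)$ under the other laws. Let $V_t$ be the largest of its variances under these laws. Then $V_0\le1/\eta$, and the variance formula for Poisson sums gives

$$V_{t+1}\le\frac{d(kV_t+k^2)}{(kd\theta)^2}=\frac{V_t+k}\lambda .$$

Thus $V_L\le\lambda^{-L}/\eta+k/(\lambda-1)$, and Chebyshev's inequality proves the first claim.

The two means differ by at least 1, and the second moments are at most $1+V_L$. Since $U_L$ is the total variation distance between the two hypotheses, Cauchy–Schwarz gives $1\le4U_L(1+V_L)$. Now let $L\to\infty$. ∎

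### Theorem 4.3 (the threshold)

*Proof.* Since $\lambda$ is fixed, large $d$ means small $\theta$.

**Part (a).** We use a randomised variant of RBP that ignores all marks except those on depth-0 trees. Each depth-0 tree receives the bit 1 if its mark is 1 or an independent fair coin shows heads, and the bit 0 otherwise. These two bits have likelihood ratios $e^z=1+\eta$ and $e^z=1-\eta$. We assign them the beliefs $(e^z-1)/(e^z+q-1)$, and use Equation 3 with the resulting laws. Equation 5 then holds at every depth.

We have $\Delta_0\le C\eta$ always, and $\Delta_0\ge\eta/2$ with probability at least $2^{-k}$. So $\gamma_0>0$ and $w_0\le K\gamma_0^2$, for a constant $K$ independent of $d$ and $\eta$. Take $K\ge2C$, with $C$ from Lemma B.1(b). Choose $\delta$ with $\lambda/2-\delta>1$, take $\zeta$ from Lemma B.1(c), and assume $\theta\le\zeta$ and $K\theta^2\le\zeta$.

As long as $\gamma_t\le\zeta$ and $w_t\le K\gamma_t^2$, Lemma B.1 with marking probability zero gives

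$$\gamma_{t+1}\ge(\lambda/2-\delta)\gamma_t,\qquad w_{t+1}\le C(K\theta^2+1)\gamma_t^2\le K\gamma_{t+1}^2 .$$

Hence $\gamma_t>\zeta$ for some $t$. At that depth, $\theta^2w_t/\gamma_t^2=O(\theta^2/\zeta^2)$. By Lemma B.1(a), the test $S_{t+1}>0$ has advantage at least $2\Phi(\sqrt\zeta/2)-1-o(1)$ as $d\to\infty$, uniformly in $\eta$. Averaged over the coins, this test is a monotone function of the tree. So $M_{t+1}\ge c$, and Theorem 3.3 applies.

**Part (b).** Choose $\delta$ with $\rho=\lambda/2+\delta<1$, take the corresponding $\zeta$, and assume $\theta,\gamma_t\le\zeta$. If $\theta^2w_t\le\zeta\gamma_t^2$, we apply Lemma B.1(c). Otherwise $\gamma_t<\theta\sqrt{w_t/\zeta}$, and we apply Lemma B.1(b). In both cases, for a constant $C_1\ge1$,

$$\gamma_{t+1}\le\rho\gamma_t+C_1(\theta\sqrt{w_t}+\eta),\qquad\sqrt{w_{t+1}}\le C_1(\theta\sqrt{w_t}+\gamma_t+\sqrt\eta).$$

Put $\kappa=(1-\rho)/(2C_1)$, $\rho'=(1+\rho)/2$ and $\Lambda_t=\gamma_t+\kappa\sqrt{w_t}$. Once $2C_1\theta\le\rho'\kappa$, we obtain

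$$\Lambda_t\le\zeta\quad\Longrightarrow\quad\Lambda_{t+1}\le\rho'\Lambda_t+2C_1\sqrt\eta .\tag{11}$$

We may assume that $\eta$ is below any given positive constant, since otherwise the claim follows by enlarging $C$. As $\Lambda_0=O(\sqrt\eta)$, Equation 11 gives $\Lambda_t=O(\sqrt\eta)$ for all $t$. Lemma B.1(b) and Theorem 3.3 now give $\mathrm{Opt}^{\rm rule}=O(\eta^{1/4})$.

**Part (c).** Use the revealed laws, and let $d\to\infty$ and $\eta\to0$. By Equation 10 and $\psi(y)\le y$, the limit of $\gamma_t$ is at most $4(\lambda/2)^{t+1}$. Together with Lemma B.1(b), this gives a fixed $t_0$ such that $\Lambda_{t_0}\le\zeta$ for all sufficiently large $d$ and sufficiently small $\eta$. Equation 11 then gives $\limsup_t\Lambda_t=O(\sqrt\eta)$. Hence $\inf_L\bar M_L=O(\eta^{1/4})$, and Equation 1 applies. ∎

### Theorem 5.1 (unknown density, non-recursive programs)

*Proof.* Let $\varepsilon>0$ and $d'=(1+\varepsilon)d$. Primes denote laws at density $d'$. Put $K=q^k/(1-\theta)$. Take $p\ge2$ with $(1+\varepsilon)^{p-1}\ge8kd$, and assume $\xi=\eta K^p\le1/(2k)$. We first prove that, for all $t,s,s'$ and all monotone $F$ into $[0,1]$,

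$$P_s^t(F)\le P_{s'}'^{\,t}(F)+\sqrt\xi .\tag{12}$$

**A one-sided divergence.** For probability laws $\mu,\nu$, define

$$J(\mu\|\nu)=\inf\Big\{\sum_x\tilde\mu(x)^p\,\nu(x)^{1-p}\ :\ \mu\preceq\tilde\mu\ll\nu\Big\}.$$

This quantity is submultiplicative under products. The function $x^py^{1-p}$ is convex and homogeneous of degree one, and hence subadditive. Therefore mixtures satisfy

$$J\Big(\sum_ia_i\mu_i\,\Big\|\,\sum_ib_i\nu_i\Big)\le\sum_ib_i\,(a_i/b_i)^p\,J(\mu_i\|\nu_i).\tag{13}$$

Since $p\ge2$, Cauchy–Schwarz gives $\mu(F)-\nu(F)\le\sqrt{J(\mu\|\nu)-1}$. It thus suffices to prove $J(P_s^t\|P_{s'}'^{\,t})\le1+\xi$ for all $s,s'$. This is trivial for $t=0$. Assume it for $t$.

**Rows.** A row is generated by choosing which positions show their values, choosing values $\mathbf s\in\{1,\dots,q\}^k$ with some probability $m_s(\mathbf s)\in[1/K,1]$, and then drawing independent subtrees.

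If no value is shown, we write both row laws as mixtures over pairs $(\mathbf s,\mathbf s')$, with the common weights $m_s(\mathbf s)m_{s'}(\mathbf s')$. Otherwise we pair the components with equal $\mathbf s$. Their marks agree, and their weights have ratio at most $K$. Equation 13 gives

$$J(R_s^t\|R_{s'}'^{\,t})\le(1+\xi)^k(1+k\eta K^p)\le e^{2k\xi}<1+4k\xi .$$

Write $R'=R_{s'}'^{\,t}$ and $h(x)=x^p-1-p(x-1)\ge0$. There is thus a probability density $r$ with respect to $R'$ such that $R_s^t\preceq rR'$ and $R'(h(r))\le4k\xi$.

**Trees.** Put $g=\max(1,r/(1+\varepsilon))$. Since $dr\le d'g$,

$$P_s^{t+1}\preceq\mathrm{Poi}(drR')\preceq\mathrm{Poi}(d'gR').$$

The likelihood ratio of the last process with respect to $\mathrm{Poi}(d'R')$ has $p$-th moment $\exp(d'R'(h(g)))$. The derivative of $h(x)/x^p$ is $p(p-1)x^{-p-1}(x-1)$, which is non-negative for $x\ge1$. Hence $h(g)\le(1+\varepsilon)^{-p}h(r)$, and

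$$J(P_s^{t+1}\|P_{s'}'^{\,t+1})\le\exp\big(4k\xi\,d\,(1+\varepsilon)^{1-p}\big)\le e^{\xi/2}\le1+\xi .$$

This proves Equation 12.

**Averaging.** Let $\mathrm{rec}(d)$ and $\mathrm{fp}(d)$ be the recall and false-positive rate of $f$. Both are nondecreasing in $d$. The function $F$ in Lemma 2.1(b) is also nondecreasing in $d$, so Equation 12 gives

$$\mathrm{rec}(d)\le\mathrm{fp}\big((1+\varepsilon)d\big)+\sqrt\xi+o(1).$$

If the conditions on $p$ hold for all $d\le d^*$, dominated convergence yields

$$\mathrm{Avg}(f)\le\frac1{d^*}\int_0^{d^*}\big(\mathrm{fp}((1+\varepsilon)x)-\mathrm{fp}(x)\big)\,\mathrm dx+\sqrt\xi+o(1)\le\varepsilon+\sqrt\xi+o(1).\tag{14}$$

For small $\eta$, take $p=\log(1/\eta)/(2\log K)$ and $\varepsilon=(8k\max(d^*,1))^{1/(p-1)}-1$. Then $\xi=\sqrt\eta$ and $\varepsilon=O(1/\log(1/\eta))$. The remaining values of $\eta$ are covered by enlarging $C$. ∎

### Theorem 5.2 (unknown density, all monotone predictors)

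*Proof.* Write the values 1 and 2 as $+$ and $-$. Fix $\varepsilon\in(0,\delta/2)$, a density $d\le d^*$ and $d'=(1+\varepsilon)d$. We first consider revealed trees of depth $t$ in which only the entities at distance $t$, called *leaves*, show their values. Let $F$ be monotone with values in $[0,1]$.

Draw the shape of the tree at density $d'$, and retain each leaf independently with probability $\rho\in[d/d',1]$. For either root value, this law lies between the laws at densities $d$ and $d'$ in the order $\preceq$. Condition on the shape before thinning, and let $n_c$ be the number of children of $c$.

**Expansion along paths.** Say that an entity has *bias* $b\in[-1,1]$ if each of its children is independently $+$ with probability $(1+b\theta)/2$. The biases $\pm1$ correspond to the values $\pm$. Differentiating in the bias of the root and integrating over $[-1,1]$ gives

$$\mathbb E_+F-\mathbb E_-F=\theta\sum_{\text{children }c}\big(\mathbb E[F\mid c=+]-\mathbb E[F\mid c=-]\big),$$

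where the other children are drawn with a common, uniformly random bias. Apply the same identity to each child, and continue down to the leaves.

For a leaf $\ell$, put $D_\ell=F(\ell\text{ present and }+)-F(\ell\text{ absent})\in[0,1]$. Monotonicity gives $F(\ell=+)-F(\ell=-)\le D_\ell$. Hence

$$\mathbb E_+F-\mathbb E_-F\le\theta^t\sum_\ell\tilde{\mathbb E}_\ell D_\ell ,\tag{15}$$

where $\tilde{\mathbb E}_\ell$ gives the $t$ ancestors of $\ell$ independent uniform biases for their children off the path to $\ell$.

**Comparison with influences.** Let $I_\ell=\mathbb E[F(\ell\text{ present})-F(\ell\text{ absent})]$ under the true law with a uniform root value. For $i\ge j\ge0$,

$$(1+b\theta)^i(1-b\theta)^j\le(1+\theta)^{i-j}=(1-\theta^2)^{-j}(1+\theta)^i(1-\theta)^j,$$

and symmetrically for $i\le j$. So the law of the off-path children of $c$ under any bias is at most $(1-\theta^2)^{-n_c/2}$ times the sum of their laws under the biases $\pm1$. Under the true law, each assignment of values to the path, including $\ell$, has probability at least $\frac12(\frac{1-\theta}2)^t$. Therefore

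$$\theta^t\,\tilde{\mathbb E}_\ell D_\ell\le2I_\ell\prod_{c\text{ ancestor of }\ell}\frac{2\theta}{1-\theta}\,(1-\theta^2)^{-n_c/2}.$$

Put $m=(1+\delta)d^*$, and call $\ell$ *typical* if the numbers $n_c$ of its ancestors sum to at most $mt$. For a typical leaf, the product is at most $\kappa^t$, where $\kappa=\frac{2\theta}{1-\theta}(1-\theta^2)^{-m/2}$. The assumption $\theta^2\le(1-\delta)(\log d^*)/d^*$ gives

$$\log\kappa\le-\big(\delta^2/2-o(1)\big)\log d^*,$$

so $\kappa<1$ for large $d^*$.

The expected number of atypical leaves is $d'^{\,t}\Pr[t+\mathrm{Poisson}(d't)>mt]$. Since $d'\le(1+\delta/2)d^*$, the Chernoff bound makes this at most $2^{-t}$ for large $d^*$. Each such leaf contributes at most 1 to Equation 15.

**Choice of $\rho$.** For each shape, $\sum_\ell I_\ell$ is the derivative of $\mathbb EF$ in $\rho$ (the Margulis–Russo formula). Its integral over $\rho$ is at most 1. After averaging over shapes, some $\rho\in[d/d',1]$ thus satisfies $\mathbb E\sum_\ell I_\ell\le(1+\varepsilon)/\varepsilon$. Using this $\rho$, we conclude that

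$$\bar P_+^t(F)\le\bar P_-'^{\,t}(F)+e_t,\qquad e_t=2\kappa^t(1+\varepsilon)/\varepsilon+2^{-t}.$$

**Conclusion.** Restoring the marks of the other entities adds at most $C_t\eta$ to this bound, where $C_t$ depends only on $t$ and $d^*$. The averaging argument of Equation 14, now with Lemma 2.1(a), gives

$$\limsup_n\ \sup_{f\text{ monotone}}\mathrm{Avg}(f)\le\varepsilon+e_t+C_t\eta .$$

Let $\eta\to0$, then $t\to\infty$, and finally $\varepsilon\to0$. ∎
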